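# Sharp long-horizon asymptotics for multi-period sparse behavioral portfolios with i.i.d. returns

Claude

*Autonomous unpublished manuscript*

**Abstract:** Probability weighting invalidates the Bellman equation, so little is known about globally optimal multi-period portfolios under cumulative prospect theory in incomplete markets. We study this problem as the horizon $m$ grows. Returns are bounded and i.i.d., portfolios lie in a compact set that may impose cardinality constraints, and $\ell_1$ charges apply to the weights and their changes. The investor has a power value function with one exponent, weighting functions with power tails, and reference point $e^{bm}$. We identify three regimes and analyze them under a nondegeneracy condition on a one-period problem. In two regimes, we obtain the optimal value over all adapted strategies in closed form, up to a factor $1+o(1)$. There, an explicit momentum rule using $K$ portfolios attains a fraction $1-O(1/K)$ of this value, and a turnpike theorem holds. In the third regime, we determine the value up to a factor $m^{o(1)}$ and approach it with a contrarian rule. For the Tversky–Kahneman parameters, with long-only portfolios and no risk charge, holding a single asset is optimal to these accuracies.

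**Keywords:** portfolio optimization; multi-period; cumulative prospect theory; turnpike theorem; sparsity; turnover

**Mathematics Subject Classification:** 91G10, 93E20, 60F10

## 1. Introduction

Investors judge outcomes against a reference point, are averse to losses, and overweight unlikely events. Cumulative prospect theory (CPT) [2] describes these traits. Investors also trade over many periods and prefer few holdings and little turnover, which the fused LASSO model of Corsaro et al. [3] encourages through two $\ell_1$ penalties.

Wang et al. [1] combined the two models. They computed deterministic investment plans by a splitting method and observed that these plans tend to be sparse. Their work raises two questions. What does a globally optimal behavioral strategy look like when there are many periods? How much trading does it need? Local numerical methods [1, 4, 5] cannot settle these questions, because the objective is not concave.

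Analytical solutions are available in other settings. Jin and Zhou [6] solved the CPT problem in a complete continuous-time market, and He and Zhou [7] treated one period. Particular discrete-time models were analyzed in [8, 9]. For general incomplete multi-period markets, Carassus and Rásonyi [10] gave conditions for well-posedness and existence. The ratio $\alpha/\gamma$ of the utility exponent to the weighting exponent already appears in their conditions.

Without probability weighting, long horizons are well understood. Turnpike theorems show that optimal portfolios approach those of a power-utility investor [11, 12]. Pham [13] related the exponential decay rate of the probability of beating a target to power utility, and Browne [14] solved the target problem exactly in a complete market. To our knowledge, no such theory is available for CPT in incomplete discrete-time markets.

This paper develops one for bounded i.i.d. returns and weighting functions with power tails. We keep the preferences and penalties of [1], but apply CPT to terminal wealth and allow all adapted strategies. The reference point selects one of three regimes and an exponent $p$. Assuming that the one-period power-utility problem is nondegenerate at $p$ (Definition 1), we prove the following.

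(i) In the two *tail regimes*, the optimal value, normalized as in (2.1), is asymptotic to
$$
k\,p^{-\eta}\Big[2\pi\sigma^2m\,(1+u)^{1+1/u}\Big]^{(1-\eta)/2}e^{\Gamma m}.
$$
All constants come from the preferences and the one-period problem. Any fixed relative accuracy is reached with a number of revisions that does not grow with $m$. In each fixed period, every asymptotically optimal strategy converges to the power-utility portfolio (Theorems 1 and 2).

(ii) In the *target regime*, we determine the exponential rate and the polynomial order of the value (Theorem 3). We also quantify the loss from using deterministic plans. It is an explicit constant factor in the tail regimes, but can be a power of $m$ in the target regime.

(iii) For the parameters of [2], with long-only portfolios and no risk charge, buying and holding one asset attains these asymptotics (Corollary 1). In this case sparsity and zero turnover arise from the preferences alone.

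The proofs use the myopic change of measure of [12], the power transformation of [15], and the smoothing method of [16]. The target regime is treated by comparison with self-similar solutions. This idea is taken from Armstrong and Zeitouni [17], who used it to find anomalous exponents for controlled martingales.

Sections 2 and 3 describe the preferences and the model. Section 4 gives the trading rules, and Section 5 analyzes them. Section 6 discusses sparsity, and Section 7 concludes.

## 2. Cumulative prospect theory

Let $B>0$ be the reference point, $0<\alpha\le1$ and $\mu>0$. The value function is
$$
U(x)=\begin{cases}-\mu(B-x)^\alpha,&x\le B,\\ (x-B)^\alpha,&x>B.\end{cases}
$$
A bounded wealth $X>0$ has CPT value
$$
V(X)=\int_B^\infty U'(x)\,\omega_+(\mathbb P(X>x))\,dx-\int_0^BU'(x)\,\omega_-(\mathbb P(X\le x))\,dx .
$$

**Assumption 2.1.** *The functions $\omega_\pm:[0,1]\to[0,1]$ are nondecreasing and fix $0$ and $1$. There are $\gamma,\delta\in(0,1)$ and $k_\pm>0$ such that, as $t\downarrow0$,*
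$$
\omega_+(t)\sim k_+t^\gamma,\qquad \bar\omega(t):=1-\omega_-(1-t)\sim k_-t^\delta .
$$

It follows that $\omega_+(t)/t^\gamma$ and $\bar\omega(t)/t^\delta$ lie between positive constants on $(0,1]$. The specification of [2], used in [1], satisfies the assumption with $\alpha=0.88$, $\gamma=0.61$, $\delta=0.69$, $k_+=1$ and $k_-=1/\delta$.

We measure value above that of total ruin, in units of $B^\alpha$. With $T(z)=\mathbb P(\log(X/B)>z)$, set
$$
J:=B^{-\alpha}V(X)+\mu=J_++J_-, \tag{2.1}
$$
where
$$
J_+=\alpha\int_0^\infty(e^z-1)^{\alpha-1}e^z\,\omega_+(T(z))\,dz,\qquad
J_-=\mu\alpha\int_{-\infty}^0(1-e^z)^{\alpha-1}e^z\,\bar\omega(T(z))\,dz .
$$
Maximizing $J$ is equivalent to maximizing $V$. The normalization keeps relative errors meaningful when every strategy has $V\approx-\mu B^\alpha$.

## 3. Multi-period sparse behavioral portfolio model

**Assumption 3.1.** *The return vectors $\mathbf r,\mathbf r_1,\mathbf r_2,\ldots\in\mathbb R^n$ are i.i.d. with compact support. The set $\mathcal W\subset\{\mathbf w:\mathbf 1^\top\mathbf w=1\}$ is nonempty and compact, and $1+\mathbf w^\top\mathbf r>0$ for all $\mathbf w\in\mathcal W$ and all $\mathbf r$ in the support. The charge $g:\mathcal W\to\mathbb R$ is continuous.*

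The set $\mathcal W$ need not be convex, so it may impose $\|\mathbf w\|_0\le s$. The holding and risk terms of [1] correspond to $g(\mathbf w)=\tau_1\|\mathbf w\|_1+\frac12\mathbf w^\top H\mathbf w$. The net log return of a portfolio is
$$
\ell(\mathbf w,\mathbf r)=\log(1+\mathbf w^\top\mathbf r)-g(\mathbf w),
$$
which is bounded.

Let $(\mathcal F_j)$ be a filtration such that $\mathbf r_j$ is $\mathcal F_j$-measurable and independent of $\mathcal F_{j-1}$. This permits randomization. A *strategy* is a sequence of $\mathcal F_{j-1}$-measurable portfolios $\mathbf w_j\in\mathcal W$. For fixed $\tau_2\ge0$, terminal wealth is given by
$$
\log X=S_m-\tau_2\sum_{j=1}^{m-1}\|\mathbf w_{j+1}-\mathbf w_j\|_1,\qquad S_j=\sum_{i=1}^j\ell(\mathbf w_i,\mathbf r_i). \tag{3.1}
$$
Thus the penalties are paid out of wealth. The turnover charge applies to changes in the chosen weights, and not to trades that only offset price drift.

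Fix $b\in\mathbb R$ and put $B=e^{bm}$. Let $J_m^*$ be the supremum of $J$ over all strategies, to which the investor commits at date zero. Let $J_m^\circ$ be the supremum over deterministic plans.

## 4. Solving method

### 4.1. The one-period problem and the three regimes

Define
$$
L(\mathbf w,q)=\log\mathbb E\,e^{q\ell(\mathbf w,\mathbf r)},\qquad
\Lambda(q)=\max_{\mathbf w\in\mathcal W}L(\mathbf w,q),\qquad \Phi(q)=\Lambda(q)-bq .
$$
Let $\mathbf w(q)$ be a Borel selection of maximizers. For $q>0$, it is the optimal portfolio for power utility with exponent $q$. The function $\Phi$ is convex and $\Phi(0)=0$. Put
$$
\Gamma_+=\gamma\inf_{q\ge\alpha/\gamma}\Phi(q),\qquad \Gamma_-=\delta\min_{0\le q\le1/\delta}\Phi(q). \tag{4.1}
$$
We consider the following regimes and do not treat the boundaries between them.

- **(G) Gain tail:** $\Gamma_+>\Gamma_-$ and $\Lambda'(\alpha/\gamma)>b$. Set $p=\alpha/\gamma$.
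- **(L) Loss tail:** $\Gamma_->\Gamma_+$ and $\Lambda'(1/\delta)<b$. Set $p=1/\delta$.
- **(T) Target:** $\Gamma_+\ne\Gamma_-$, and the larger one is attained at an interior point $p$ of its interval in (4.1).

Set $(\eta,k)=(\gamma,\alpha k_+)$ if $\Gamma_+>\Gamma_-$, and $(\eta,k)=(\delta,\mu\alpha k_-)$ otherwise. In each regime,
$$
\Gamma:=\max(\Gamma_+,\Gamma_-)=\eta\,\Phi(p).
$$

Let $\nu_{\mathbf w}$ be the law of $\ell(\mathbf w,\mathbf r)$ reweighted by the density $e^{p\ell-L(\mathbf w,p)}$. Denote its mean by $x(\mathbf w)$ and its variance by $\sigma^2(\mathbf w)$. Put $D(\mathbf w)=\Lambda(p)-L(\mathbf w,p)\ge0$. These functions are continuous, and uniformly in $\mathbf w$,
$$
L(\mathbf w,p+t)=\Lambda(p)-D(\mathbf w)+x(\mathbf w)t+\tfrac12\sigma^2(\mathbf w)t^2+O(|t|^3). \tag{4.2}
$$

**Definition 1.** *The exponent $p$ is regular if*

*(a) $L(\cdot,p)$ has a unique maximizer $\mathbf w^*$;*

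*(b) $\Lambda(p+t)=\Lambda(p)+xt+\frac12\lambda t^2+o(t^2)$ for some real $x$ and $\lambda$;*

*(c) $\ell(\mathbf w^*,\mathbf r)$ is nonlattice, meaning that its characteristic function has modulus less than one away from zero.*

Since $\Lambda$ is convex, (b) holds at almost every exponent. Strict concavity gives (a) if $p<1$, $\mathcal W$ and $g$ are convex, and distinct portfolios have distinct returns.

For regular $p$, put $\sigma^2=\sigma^2(\mathbf w^*)>0$. Comparing (4.2) with (b) gives $x(\mathbf w^*)=x$ and $\lambda\ge\sigma^2$. We write
$$
\kappa=\lambda-\sigma^2,\qquad d=\sigma^2/\lambda\in(0,1],\qquad Z_j=S_j-jx .
$$

The number $\kappa$ measures the gain from adjusting the portfolio when the exponent changes. For example, take cash and one risky asset with return $r$ and weight $t$, with $g=0$ and $p<1$. At a nonzero interior optimum, the implicit function theorem gives $\kappa=-L_{tq}^2/L_{tt}$. This is positive, because $L_{tq}$ is a positive multiple of $\mathbb E[(1+tr)^{p-1}r\log(1+tr)]\ne0$.

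### 4.2. Trading rules

Both rules hold a power-utility portfolio and occasionally revise its exponent. Let $[y]_R$ denote the projection of $y$ onto $[-R,R]$, and define
$$
v(t)=\frac{\eta\sigma^2}{1-\eta}+\lambda t,\qquad 0\le t\le1 .
$$

**Algorithm 1** (momentum rule for regimes (G) and (L)).
**Input:** an integer $K\ge1$. Set $m_i=\lfloor im/K\rfloor$. For $i=0,\ldots,K-1$:

1. At date $m_i$, compute $q_i=p+\big[Z_{m_i}/(m\,v(i/K))\big]_{m^{-1/4}}$.
2. Use $\mathbf w(q_i)$ in periods $m_i+1,\ldots,m_{i+1}$.

**Algorithm 2** (contrarian rule for regime (T)).
**Input:** $h\in(0,1)$, $R>\sqrt{2\lambda}$ and $\varepsilon>0$. Set $N=m$. While $N\ge1$:

1. Compute $y=(Z_{m-N}-\varepsilon\log m)/\sqrt N$ and $N'=\lfloor(1-h)N\rfloor$.
2. Use $\mathbf w\big(p-[y]_R/(\lambda\sqrt N)\big)$ for the next $N-N'$ periods.
3. Replace $N$ by $N'$.

The first rule becomes more tolerant of risk after good returns, and the second after bad returns. They use $K$ and $O(\log m)$ portfolios, respectively.

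## 5. Convergence analysis

Throughout, Assumptions 2.1 and 3.1 hold and one of the three regimes applies. Constants $c,C>0$ do not depend on $m$ or on the strategy.

### 5.1. Preliminaries

Put $M_j=\exp(pS_j-j\Lambda(p))$. Then
$$
\mathbb E[M_j\mid\mathcal F_{j-1}]=M_{j-1}e^{-D(\mathbf w_j)}. \tag{5.1}
$$
The *weighted law* of a variable $Y$ observed at date $j$ is the subprobability measure $A\mapsto\mathbb E[M_j;Y\in A]$. Let $\mathcal E$ be an exponential variable of rate $p$, independent of everything else. In Lemmas 1–3, $p$ is regular.

**Lemma 1** (One period). *Let $\ell=\ell(\mathbf w,\mathbf r)$ and $\Delta=\ell-x$. As $N\to\infty$, uniformly in $\mathbf w\in\mathcal W$ and in bounded $\theta,a$,*
$$
\log\mathbb E\exp\Big(p\ell-\Lambda(p)+\frac{\theta\Delta}{\sqrt N}+\frac{a\Delta^2}{2N}\Big)\le\frac{\lambda\theta^2+\sigma^2a+o(1)}{2N}.
$$
*For $\Delta=\ell-x(\mathbf w)$, the same bound holds with $\lambda$ replaced by $\sigma^2$.*

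*Proof.* The left side is $-D(\mathbf w)+O(N^{-1/2})$. This proves the claim when $D(\mathbf w)\ge N^{-1/4}$. The remaining portfolios converge uniformly to $\mathbf w^*$, by compactness and (a). For them, the left side equals
$$
L(\mathbf w,p+\theta/\sqrt N)-\Lambda(p)-\frac{\theta x}{\sqrt N}+\frac{a\sigma^2+o(1)}{2N}.
$$
Now use $L\le\Lambda$ and (b). For the second centering, $x$ is replaced by $x(\mathbf w)$, and we use (4.2) and $D\ge0$ instead. □

**Lemma 2** (One block). *Let $\theta_N\to\theta$ and $l_N/N\to h>0$. Use the portfolio $\mathbf w_N=\mathbf w(p+\theta_N/\sqrt N)$ for $l_N$ periods. The weighted law of $Z_{l_N}/\sqrt N$ converges weakly to*
$$
G_{\theta,h}=e^{-\kappa\theta^2h/2}\,\mathcal N(\kappa\theta h,\sigma^2h).
$$
*The weighted law of $(Z_{l_N}-\mathcal E)/\sqrt N$ converges to $G_{\theta,h}$ in total variation.*

*Proof.* By (a), $\mathbf w_N\to\mathbf w^*$. Put $x_N=\sqrt N(x(\mathbf w_N)-x)$. By (b) and (4.2), locally uniformly in $t$,
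$$
N\big[\Lambda(p+t/\sqrt N)-L(\mathbf w_N,p+t/\sqrt N)\big]=ND(\mathbf w_N)-tx_N+\tfrac12\kappa t^2+o(1).
$$
The left side is nonnegative and vanishes at $t=\theta_N$. Comparing $t=\theta_N\pm\varepsilon$ with $t=\theta_N$ gives $|x_N-\kappa\theta_N|\le\kappa\varepsilon/2+o(1)$ for every $\varepsilon>0$. Hence
$$
x_N\to\kappa\theta,\qquad ND(\mathbf w_N)\to\kappa\theta^2/2 .
$$
The weighted law has mass $e^{-l_ND(\mathbf w_N)}$. After normalization, the log returns are i.i.d. with law $\nu_{\mathbf w_N}$. The first claim follows from the central limit theorem for bounded triangular arrays.

For the second claim, convolve the density of $\mathcal E$ with a narrow Fejér kernel. This gives a variable $\mathcal E'$ that is arbitrarily close to $\mathcal E$ in total variation and whose characteristic function has compact support. It suffices to prove the claim for $\mathcal E'$.

The characteristic functions of $\nu_{\mathbf w_N}$ converge locally uniformly to that of $\nu_{\mathbf w^*}$. On the compact support above, their moduli are therefore at most $e^{-ct^2}$ for large $N$. Here we use $\sigma^2>0$ near zero and (c) elsewhere. Fourier inversion and dominated convergence give pointwise convergence of the rescaled densities. Scheffé's lemma completes the proof. □

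**Lemma 3** (Gaussian identity). *Let $h>0$, $v'=v+\lambda h$ and $vv'>0$. Put $\rho=v'/(v'-\sigma^2h)$, and let $P(y,\cdot)$ be the translate of $G_{y/v,h}$ by $y$. Then $\rho>0$ and*
$$
e^{y'^2/(2v')}P(y,dy')=\sqrt\rho\;e^{y^2/(2v)}\;\mathcal N(yv'/v,\ \rho\sigma^2h)(dy').
$$

*Proof.* The number $v'-\sigma^2h=v+\kappa h$ lies between $v$ and $v'$, so $\rho>0$. With $\theta=y/v$, the measure $P(y,\cdot)$ is centered at $\theta(v+\kappa h)$. Completing the square gives variance $\rho\sigma^2h$ and mean $\theta v'$. The total mass is
$$
\sqrt\rho\,\exp\big(\theta^2(v+\kappa h)/2-\kappa\theta^2h/2\big)=\sqrt\rho\,e^{y^2/(2v)}.\qquad□
$$

**Lemma 4** (Reduction of the CPT value).

*(i) Every strategy satisfies $T(z)\le e^{m\Phi(q)-qz}$ for all $q\ge0$.*

*(ii) In regime (T), $J\ge c\,T(1)^\eta$. If $T(z)\le Ae^{m\Phi(p)-pz}$ for all $z$, then $J\le C(A^\eta+e^{-cm})e^{\Gamma m}$.*

*(iii) Suppose that (G) or (L) holds and $p$ is regular. Let $f$ be the density of the weighted law of $(Z_m-\mathcal E)/\sqrt m$. Suppose the turnover charge in (3.1) is surely at most $c_m$. Then, uniformly over strategies,*
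$$
(1-o(1))e^{-p\eta c_m}\int f^\eta-o(1)\le\frac{J}{kp^{-\eta}m^{(1-\eta)/2}e^{\Gamma m}}\le(1+o(1))\int f^\eta+o(1).
$$

*Proof.* Successive conditioning gives $\mathbb EX^q\le e^{m\Lambda(q)}$, so (i) is Markov's inequality. It implies $J_+\le C_qe^{\gamma m\Phi(q)}$ for $q>\alpha/\gamma$, and $J_-\le C_qe^{\delta m\Phi(q)}$ for $0\le q<1/\delta$. Hence the part of $J$ with the smaller rate in (4.1) is $O(e^{(\Gamma-c)m})$. We call the other part dominant.

(ii) The lower bound follows from $T(z)\ge T(1)$ for $z\le1$. For the upper bound, insert the hypothesis into the dominant integral. The integral converges because $p\gamma>\alpha$ if gains dominate, and $p\delta<1$ if losses dominate.

(iii) Let $I=\int_{\mathbb R}(e^{pz}T(z))^\eta\,dz$ and $z_m=m\Phi'(p)$. Given $\varepsilon>0$, choose $t\in(0,p)$ such that
$$
\Phi(p\pm t)\le\Phi(p)\pm t\Phi'(p)+t\varepsilon/2 .
$$
By (i),
$$
e^{pz}T(z)\le e^{m\Phi(p)-t|z-z_m|/2}\qquad\text{when }|z-z_m|\ge\varepsilon m .
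$$
We have $p\eta=\alpha$ in (G) and $p\eta=1$ in (L), and the singularities in (2.1) at $z=0$ are integrable. Thus this range of $z$ contributes $o(e^{\Gamma m})$ both to $I$ and to the dominant integral.

For small $\varepsilon$, the window $|z-z_m|<\varepsilon m$ lies on the dominant side of zero, at a distance of order $m$. Convexity, $\Phi(0)=0$ and $\lambda>0$ give $\Phi(p)<p\Phi'(p)$. Hence (i) with $q=p$ shows that $T\to0$ uniformly on the window, again for small $\varepsilon$. Assumption 2.1 now yields
$$
J=k(1+o(1))I+o(e^{\Gamma m}).
$$

If there is no turnover charge, the weighted law of $S_m-bm-\mathcal E$ has density $pe^{-m\Phi(p)}e^{pz}T(z)$. Translating and rescaling gives
$$
I=p^{-\eta}m^{(1-\eta)/2}e^{\Gamma m}\int f^\eta .
$$
A charge between $0$ and $c_m$ multiplies $I$ by a factor between $e^{-p\eta c_m}$ and $1$. □

**Remark 1.** For a deterministic plan, we may instead define $Z_j=S_j-\sum_{i\le j}x(\mathbf w_i)$. The upper bounds below use the definition of $Z$ only through Lemma 1 and the fact that $S_m-Z_m$ is nonrandom. They therefore hold for deterministic plans with $\lambda$ replaced by $\sigma^2$.

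We will also use the functions $\psi_R(y)=R^2\log\cosh(y/R)$. They are convex and increase to $y^2/2$ as $R\to\infty$. For fixed $R$, each derivative of positive order is bounded.

### 5.2. The tail regimes

**Theorem 1.** *Suppose that Assumptions 2.1 and 3.1 hold, that the regime is (G) or (L), and that $p$ is regular. Put*
$$
u=\frac{(1-\eta)\lambda}{\eta\sigma^2},\qquad \mathcal C(u)=\Big[2\pi\sigma^2(1+u)^{1+1/u}\Big]^{(1-\eta)/2}.
$$
*For every $\tau_2\ge0$, the following hold as $m\to\infty$.*

*(i) $J_m^*\sim k\,p^{-\eta}\,\mathcal C(u)\,m^{(1-\eta)/2}e^{\Gamma m}$.*

*(ii) Algorithm 1 satisfies $\liminf J/J_m^*\ge1-C/K$, with $C$ independent of $K$.*

*(iii) $J_m^\circ$ satisfies (i) with $u$ replaced by $(1-\eta)/\eta$, and so does the value of the constant plan $\mathbf w^*$. In particular, $J_m^\circ/J_m^*\to1$ if and only if $\lambda=\sigma^2$.*

*Proof.* By Lemma 4(iii), it suffices to study $\int f^\eta$. Write $v_0=v(0)$ and $v_1=v(1)$. Then $v_1/v_0=1+u$ and $\eta d=(1-\eta)/u$.

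*Step 1: upper bound.* Fix $R$. Hölder's inequality gives
$$
\int f^\eta\le\Big(\int fe^{\psi_R/v_1}\Big)^\eta\Big(\int e^{-\eta\psi_R/((1-\eta)v_1)}\Big)^{1-\eta}. \tag{5.2}
$$
The first integral on the right is linear in the law of $Z_m$, so it can be bounded period by period. For a standard normal $\xi$, define
$$
\varphi(t,y)=d\log\mathbb E\exp\frac{\psi_R(y+\sigma\sqrt{1-t}\,\xi)}{d\,v_1}.
$$
The function $e^{\varphi/d}$ solves the backward heat equation. Therefore
$$
\varphi_t+\tfrac12\lambda\varphi_y^2+\tfrac12\sigma^2\varphi_{yy}=0,\qquad\varphi(1,\cdot)=\psi_R/v_1 . \tag{5.3}
$$
Differentiation under the expectation shows that the $y$-derivatives of $\varphi$ of orders one to four are bounded. By (5.3), so are $\varphi_t$, $\varphi_{ty}$ and $\varphi_{tt}$. Thus, uniformly in $(t,y)$ and in bounded $\Delta$,
$$
\varphi\Big(t+\frac1m,y+\frac\Delta{\sqrt m}\Big)-\varphi(t,y)=\frac{\varphi_t}m+\frac{\varphi_y\Delta}{\sqrt m}+\frac{\varphi_{yy}\Delta^2}{2m}+O(m^{-3/2}).
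$$
Put $F_j=M_j\exp\varphi(j/m,Z_j/\sqrt m)$. Lemma 1 and (5.3) give, uniformly in $j$ and over all strategies,
$$
\mathbb E[F_j\mid\mathcal F_{j-1}]\le e^{o(1/m)}F_{j-1}. \tag{5.4}
$$
Since $\psi_R(y)\le y^2/2$, we have
$$
F_0\le(1-\lambda/v_1)^{-d/2}=(1+u)^{d/2}.
$$
Since $\psi_R$ is $R$-Lipschitz,
$$
\int fe^{\psi_R/v_1}\le\mathbb EF_m\cdot\mathbb Ee^{R\mathcal E/(v_1\sqrt m)}\le(1+o(1))(1+u)^{d/2}. \tag{5.5}
$$
As $R\to\infty$, the last integral in (5.2) decreases to $\sqrt{2\pi\sigma^2(1+u)}$. Letting first $m$ and then $R$ tend to infinity gives
$$
\limsup_{m\to\infty}\ \sup\int f^\eta\le\mathcal C(u),
$$
where the supremum is over all strategies.

*Step 2: lower bound.* Run Algorithm 1 with $K$ fixed. All its portfolios converge uniformly to $\mathbf w^*$, so its turnover charge is surely $o(1)$.

The weighted laws of $Z_{m_i}/\sqrt m$ evolve by subprobability kernels. By Lemma 2, along every convergent sequence of starting points, the $i$-th kernel converges weakly to the kernel of Lemma 3 with
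$$
h=1/K,\qquad v=v((i-1)/K),\qquad v'=v(i/K).
$$
Once $\mathcal E/\sqrt m$ is subtracted, the last kernel converges in total variation.

Apply Skorokhod representation to the normalized laws and use dominated convergence, one block at a time. The laws at the revision dates then converge weakly, and $f$ converges in $L^1$ to a function $f_K$. Hence $\liminf\int f^\eta\ge\int f_K^\eta$ by Fatou's lemma.

Iterating Lemma 3 shows that $f_K(y)$ is $A_Ke^{-y^2/(2v_1)}$ times the $\mathcal N(0,\Sigma_K)$ density, where
$$
\rho_i=\Big(1-\frac{\sigma^2}{Kv(i/K)}\Big)^{-1},\qquad A_K=\prod_{i=1}^K\sqrt{\rho_i},\qquad\Sigma_K=v_1^2\sum_{i=1}^K\frac{\rho_i\sigma^2}{Kv(i/K)^2}.
$$
Estimating the Riemann sums gives
$$
A_K=(1+u)^{d/2}+O(1/K),\qquad\Sigma_K=\Sigma+O(1/K),\qquad\Sigma:=\sigma^2(1+u).
$$
Since $1/v_1+1/\Sigma=1/(\eta\Sigma)$, we obtain
$$
\int f_K^\eta=(1+u)^{\eta d/2}(2\pi\Sigma)^{(1-\eta)/2}+O(1/K)=\mathcal C(u)+O(1/K).
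$$
As $K$ is arbitrary, this and Step 1 prove (i) and (ii).

*Step 3: deterministic plans.* Remark 1 gives the upper bound in (iii). For the constant plan, Lemma 2 shows that $f$ tends to the $\mathcal N(0,\sigma^2)$ density. The $\eta$-th power of this density has integral
$$
\eta^{-1/2}(2\pi\sigma^2)^{(1-\eta)/2}=\mathcal C\big((1-\eta)/\eta\big).
$$
Finally, $\mathcal C$ is strictly increasing, because the derivative of $(1+1/u)\log(1+u)$ is $(u-\log(1+u))/u^2>0$. □

**Theorem 2** (Turnpike). *Under the hypotheses of Theorem 1, consider any strategies $(\mathbf w_j^{(m)})_{j\le m}$ with $J/J_m^*\to1$. For each fixed $j$, $\mathbf w_j^{(m)}\to\mathbf w^*$ in probability.*

*Proof.* For fixed $j$, the variable $Z_j$ is bounded, so $F_j=(1+o(1))F_0M_j$. Apply (5.4) only after date $j$. This multiplies the bound (5.5) by $\mathbb EM_j$. Along any subsequence on which $\mathbb EM_j\to a$, Step 1 therefore gives $\limsup J/J_m^*\le a^\eta$. Hence $\mathbb EM_j\to1$.

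Now $M_{j-1}\ge c$ for some $c>0$ depending on $j$, and $\mathbb EM_{j-1}\le1$. By (5.1),
$$
\mathbb EM_j\le1-c\,\mathbb E\big[1-e^{-D(\mathbf w_j^{(m)})}\big].
$$
Thus $D(\mathbf w_j^{(m)})\to0$ in probability. Compactness and Definition 1(a) finish the proof. □

In regime (G), the investor therefore starts out as a power-utility investor with relative risk aversion $1-\alpha/\gamma$. In regime (L), the corresponding coefficient is $1-1/\delta<0$.

### 5.3. The target regime

**Theorem 3.** *Suppose that Assumptions 2.1 and 3.1 hold, that the regime is (T), and that $p$ is regular. For every $\tau_2\ge0$,*
$$
J_m^*=e^{\Gamma m}\,m^{-\eta\sigma^2/(2\lambda)+o(1)},\qquad J_m^\circ=e^{\Gamma m}\,m^{-\eta/2+o(1)}.
$$
*The constant plan $\mathbf w^*$ attains the second order. For every $\varepsilon'>0$, Algorithm 2 with suitable fixed inputs satisfies $J\ge m^{-\varepsilon'}J_m^*$ for all large $m$.*

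*Proof.* In this regime $x=b$.

*Step 1: upper bound.* Fix $d'\in(0,d)$ and define
$$
\phi(N,s)=-\tfrac12d'\log N-\psi_R(s/\sqrt N)/\lambda .
$$
Write $y=s/\sqrt N$, $\chi=\psi_R'(y)$, $\chi'=\psi_R''(y)$ and $\bar y=(s+\Delta)/\sqrt N$. Convexity and $\bar y\psi_R'(\bar y)\ge0$ give
$$
\psi_R\Big(\frac{s+\Delta}{\sqrt{N-1}}\Big)\ge\psi_R(\bar y)+\frac{\bar y\,\psi_R'(\bar y)}{2N}.
$$
The function $y\psi_R'(y)$ is Lipschitz. Hence, uniformly in $s$ and in bounded $\Delta$,
$$
\phi(N-1,s+\Delta)-\phi(N,s)\le\frac{d'-y\chi/\lambda}{2N}-\frac{\chi\Delta}{\lambda\sqrt N}-\frac{\chi'\Delta^2}{2\lambda N}+O(N^{-3/2}).
$$
By Lemma 1, every portfolio satisfies
$$
\log\mathbb E\,e^{p\ell-\Lambda(p)+\phi(N-1,s+\Delta)-\phi(N,s)}\le\frac{d'-\chi(y-\chi)/\lambda-d\chi'+o(1)}{2N}. \tag{5.6}
$$
With $t=\tanh(y/R)$, we have $\chi'=1-t^2$ and $\chi(y-\chi)\ge R^2t^4/3$. Minimizing over $t^2$ gives
$$
\chi(y-\chi)/\lambda+d\chi'\ge d-\frac{3\lambda d^2}{4R^2}.
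$$
Choose $R$ so that this exceeds $d'$. Then (5.6) is nonpositive for all $N$ greater than some $N_0\ge1$.

For every $z$, the process $M_j\exp\phi(m+N_0-j,Z_j-z)$, $0\le j\le m$, is consequently a supermartingale. Its initial value is at most $m^{-d'/2}$. Therefore
$$
\mathbb E[M_m;\ z\le Z_m\le z+1]\le Cm^{-d'/2}\qquad\text{for all }z .
$$
Removing the weight $M_m$ and summing over unit intervals gives $T(z)\le Cm^{-d'/2}e^{m\Phi(p)-pz}$. Lemma 4(ii) yields the upper bound for $J_m^*$ as $d'\uparrow d$. Remark 1 yields the upper bound for $J_m^\circ$.

*Step 2: lower bound.* Run Algorithm 2 and put
$$
\Psi(y)=e^{-y^2/(2\lambda)}(R^2-y^2)_+ .
$$
Consider a block that starts at $y\in[-R,R]$ with $N$ periods remaining. Let $P_N\Psi(y)$ be the weighted expectation of $\Psi$ at the next value of $y$. By Lemma 2, $P_N\Psi$ converges uniformly on $[-R,R]$ to a function $P\Psi$.

Apply Lemma 3 with $v=-\lambda$ and $v'=-\lambda(1-h)$, and rescale by $\sqrt{1-h}$. This gives
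$$
P\Psi(y)=\sqrt\rho\,e^{-y^2/(2\lambda)}\,\mathbb E(R^2-Y^2)_+,\qquad\rho=\Big(1+\frac{dh}{1-h}\Big)^{-1},
$$
where $Y$ is normal with mean $y\sqrt{1-h}$ and variance $\rho\sigma^2h/(1-h)\le\lambda h$. Since $R^2>2\lambda$,
$$
\mathbb E(R^2-Y^2)_+\ge R^2-(1-h)y^2-\lambda h\ge\Big(1-\frac{2\lambda h}{R^2}\Big)(R^2-y^2)+\lambda h .
$$
Set $\vartheta=\sqrt\rho\,(1-2\lambda h/R^2)$. The margin $\lambda h$ and uniform convergence give $P_N\Psi\ge\vartheta\Psi$ on $[-R,R]$ for all $N$ greater than some $N_1\ge1/(1-h)$. Outside this interval the inequality is trivial, since $\Psi=0$.

At most $1+\log m/|\log(1-h)|$ blocks have $N>N_1$, and the initial value of $y$ tends to zero. The remaining periods, at most $N_1$ in number, change $Z$ and $\log M$ by bounded amounts. Iteration therefore gives
$$
\mathbb E[M_m;\ |Z_m-\varepsilon\log m|\le C]\ge c\,m^{-\beta},\qquad\beta=\frac{\log\vartheta}{\log(1-h)}.
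$$

There are $O(\log m)$ blocks, and the portfolio used with $N$ periods remaining tends uniformly to $\mathbf w^*$ as $N\to\infty$. The turnover charge is thus surely $o(\log m)$. For large $m$, the event above implies $\log(X/B)>1$, so
$$
T(1)\ge c\,e^{m\Phi(p)}m^{-\beta-p\varepsilon}. \tag{5.7}
$$
As $h\downarrow0$, we have $\beta\to d/2+2\lambda/R^2$. Hence $\beta+p\varepsilon$ can be made arbitrarily close to $d/2$, and Lemma 4(ii) gives the lower bound.

Finally, apply (5.7) with $\mathcal W$ replaced by $\{\mathbf w^*\}$. This preserves $\Phi(p)$ and $x$, and makes $d=1$. It gives the lower bound for the constant plan. □

For deterministic plans, the exponent comes from the classical Bahadur–Rao factor $m^{-1/2}$ [18]. Feedback improves the value by the factor $m^{\eta(1-d)/2+o(1)}$.

When two sparse portfolios tie, $\Lambda$ may have a corner. A whole interval of reference rates $b$ can then select the same irregular exponent. The next result covers this case.

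**Proposition 1.** *Under Assumptions 2.1 and 3.1, suppose that the regime is (T) and that $\Lambda'_-(p)<b<\Lambda'_+(p)$. Then $(\log m)^{-C}\le J_m^*e^{-\Gamma m}\le C$ for large $m$. The lower bound is achieved with $O(\log\log m)$ revisions.*

*Proof.* Lemma 4(i)–(ii) gives the upper bound. By Danskin's theorem, $L(\cdot,p)$ has maximizers $\mathbf w_\pm$ with $x(\mathbf w_\pm)=\Lambda'_\pm(p)$. Use only these two portfolios. By (5.1), $M_m$ is then the density of a probability measure $\mathbb Q$. Under $\mathbb Q$, the process $\zeta_j=S_j-bj$ has bounded increments. For some $c_0>0$, their mean is at least $c_0$ under $\mathbf w_+$ and at most $-c_0$ under $\mathbf w_-$.

Fix a level $a=o(m)$. Suppose that $N$ periods remain, that $N$ exceeds a large constant, and that $|\zeta-a|\le c_0N/2$. Put $N'=\lceil N^{2/3}\rceil$. Divide the next $N-N'$ periods into one run of each portfolio, so that $\zeta-a$ has bounded conditional mean at the end. Its conditional variance is $O(N)$. By Chebyshev's inequality, $|\zeta-a|\le c_0N'/2$ then holds with conditional probability at least $1/2$.

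Repeat this step after each success. After a failure, or once $N$ falls below the constant, keep the current portfolio. There are $O(\log\log m)$ stages. Hence $\mathbb Q(|\zeta_m-a|\le C)\ge(\log m)^{-C}$, and the turnover charge is at most $C\log\log m$, with $C$ independent of $a$.

Take $a=C\log\log m+C+2$. Then $T(1)\ge e^{m\Phi(p)}(\log m)^{-C'}$ for some $C'$, and Lemma 4(ii) applies. □

## 6. Sparsity and extension to ESG-based portfolios

On the simplex the $\ell_1$ norm is constant, so it cannot promote sparsity. Probability weighting can.

**Corollary 1.** *Under Assumptions 2.1 and 3.1, let $\mathcal W$ be the unit simplex and $g(\mathbf w)=\tau_1\|\mathbf w\|_1$. Suppose that $\gamma<\alpha$ and $\gamma\le\delta$, as for the parameters of [2]. Then $p>1$ in each of the three regimes.*

*Suppose also that a unique asset $i$ maximizes $\mathbb E(1+r^{(i)})^p$, and that $\log(1+r^{(i)})$ is nonlattice. Then buying and holding asset $i$ gives $J/J_m^*\to1$ in regimes (G) and (L), and $J/J_m^*=m^{o(1)}$ in regime (T).*

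*Proof.* If $\Gamma_+>\Gamma_-$, then $p\ge\alpha/\gamma>1$. Suppose that $\Gamma_->\Gamma_+$ and $p<1/\delta$. By convexity, $p$ minimizes $\Phi$ on $[0,\infty)$, and $\Phi(p)\le0$. Hence $\Gamma_+\ge\gamma\Phi(p)\ge\delta\Phi(p)=\Gamma_-$, a contradiction. Thus $p=1/\delta>1$ in this case.

For $q>1$, the function $\mathbf w\mapsto\mathbb E(1+\mathbf w^\top\mathbf r)^q$ is convex. Its unique maximizer for $q$ near $p$ is therefore the $i$-th vertex. It follows that $p$ is regular and $\lambda=\sigma^2$. Apply Theorems 1 and 3. □

This strategy never trades after the initial purchase. The conclusion therefore survives any additional nonnegative costs on later trades, including costs for offsetting price drift.

Following [1], one may blend the returns with a fixed vector of environmental, social and governance (ESG) scores. The blended returns are again bounded and i.i.d. Provided they satisfy the positivity condition in Assumption 3.1, all the results apply, and the ESG preference enters only through the one-period problem.

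## 7. Conclusion

For bounded i.i.d. returns, weighting functions with power tails and a regular exponent, the long-horizon CPT problem reduces to one-period power-utility problems. In the tail regimes, we obtained the exact asymptotic value, nearly optimal momentum rules with boundedly many revisions, and a turnpike theorem. In the target regime, we obtained the polynomial order of the value, but not its constant. The turnover charge affects none of these asymptotics.

The optimal value is governed by exponentially unlikely paths, as also happens for long-run expected utility [19]. The results therefore depend on the tails of the weighting functions, and they do not cover Prelec's specification. The boundaries between regimes, dependent returns, and costs for offsetting drift in diversified portfolios remain open.
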